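\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HP}{\textsc{HiddenPermutation}}
\newcommand{\LO}{\textsc{LeadingOnes}}
\newcommand{\Sweep}{\mathtt{Sweep}}

\begin{document}

\title{Sharp Query Bounds for a Permutation-Based Variant of Mastermind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \HP{} game, a string $z\in\{0,1\}^n$ and a permutation $\pi$ of $[n]$ have to be
found. A query is a string $x\in\{0,1\}^n$, and its answer is the number of bits that are
read, in the order $\pi$, before $x$ first differs from $z$. Afshani, Agrawal, Doerr, Doerr,
Larsen, and Mehlhorn showed that the game takes $\Theta(n\log n)$ deterministic and
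$\Theta(n\log\log n)$ randomized queries.

We determine both complexities up to an additive linear term. They are
\[
\tfrac12\,n\log_2 n\pm O(n)\qquad\text{and}\qquad n\log_{3/2}\log_2 n\pm O(n).
\]
The randomized bound is a sharp threshold: within a window of $O(n)$ queries, the best
success probability rises from at most $e^{-\sqrt n}$ to at least $1-e^{-\sqrt n}$. The same
formulas give the unrestricted black-box complexity of \LO.
\end{abstract}

\section{Introduction}

In a query problem, an unknown object has to be determined by questions of a prescribed
form, and only the questions are counted. Black-box optimization uses the same measure.
There the unknown object is a function, a question is an evaluation, and the count stops when
a maximizer is evaluated. Lower bound techniques for such problems usually lose a constant
factor, in particular when counting the possible answers does not give the right order of
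magnitude. We remove this loss for one of the standard problems of the area.

\subsection{Problem Description and Summary of Main Results}

Write $[n]=\{1,\dots,n\}$ and $[0..n]=[n]\cup\{0\}$, and let $\log$ be the binary logarithm.
The secret of the \HP{} problem is a string $z\in\{0,1\}^n$ together with a permutation
$\pi$ of $[n]$. A query $x\in\{0,1\}^n$ receives the \emph{score}
\[
f(x)=f_{z,\pi}(x)=\max\{s\in[0..n]\mid x_{\pi(j)}=z_{\pi(j)}\text{ for all }j\le s\}.
\]
The main result of Afshani et al.~\cite{AADDLM} is that identifying the secret takes
$\Theta(n\log n)$ queries deterministically and $\Theta(n\log\log n)$ expected queries with
randomization. Put
\[
L(n):=\log_{3/2}\log n=(1.7095\ldots)\log\log n .
\]
We prove the following.
\begin{enumerate}
\item[(1)] The deterministic query complexity is $\frac12 n\log n\pm O(n)$
(Section~\ref{sec:det}). Repeated binary search is therefore off by a factor of two.
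\item[(2)] The randomized query complexity is $nL(n)\pm O(n)$
(Sections~\ref{sec:upper} and~\ref{sec:lower}).
\item[(3)] There is a constant $c$ such that, for large $n$, a budget of $nL(n)+cn$ queries
suffices with probability at least $1-e^{-\sqrt n}$. With $nL(n)-cn$ queries, no strategy
finds even the string $z$ of a random secret with probability more than $e^{-\sqrt n}$.
\end{enumerate}
By (3), the formula in (2) remains valid for strategies that may err with any fixed
probability less than one. Both of our strategies run in polynomial time. We have not tried
to optimize the constants in the linear terms.

Here is an informal explanation of the base $3/2$. Suppose that each of $K$ values $\pi(j)$
has been confined to its own set of $dn$ candidates. At a price of one query per set, all
these sets can be shrunk by a factor of almost $K$. It thus pays to collect many sets before
shrinking them, and disjointness alone would permit $K\approx1/d$. However, each new value of
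$\pi$ falls into the union of the sets with probability about $Kd$. When it does, the strategy
has to spend queries on a constant fraction of the sets before it can raise the score. As in
the birthday problem, this limits $K$ to about $d^{-1/2}$. So one query per set turns $d$ into
$d^{3/2}$, and $L(n)$ such steps lead from a constant density to the density $1/n$.

\subsection{Origin of the Problem and Related Work}

The game resembles Mastermind, but the two behave differently. Mastermind with $n$ positions
and $n$ colors can be solved with $O(n)$ queries~\cite{MS}, which matches the counting bound.
For \HP{} the counting bound is linear as well, and it is not tight.

The functions $f_{z,\pi}$ are the images of the benchmark function \LO~\cite{Rudolph} under
the symmetries of the hypercube. Droste, Jansen, and Wegener~\cite{DJW} introduced black-box
complexity and showed that $n/2\pm o(n)$ expected queries are optimal when $\pi$ is known.
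(For quantum queries in this case, see~\cite{XZL}.) For unknown $\pi$, the bound $O(n\log n)$
from binary search~\cite{DJKLWW} was improved to $O(n\log n/\log\log n)$ by Doerr and
Winzen~\cite{DW}. Afshani et al.~\cite{AADDLM} then found the correct orders of magnitude. To
our knowledge, their bounds have not been sharpened since. Restricted algorithms can be much
slower: unary unbiased ones~\cite{LW} and $(1+1)$ elitist ones~\cite{DL} need $\Omega(n^2)$
queries. The survey~\cite{Survey} covers these models. Results of the precision we aim at are
known in restricted models. Examples are the determination of the unary unbiased complexity
of \textsc{OneMax} up to $o(n)$ by Doerr, Doerr, and Yang~\cite{DDY}, and the tail bounds of
Lehre and Sudholt~\cite{LS}.

We take several ideas from~\cite{AADDLM}. These are the candidate sets and their disjointness,
the two kinds of queries in Lemma~\ref{lem:basic}, the arrangement of the sets in levels that
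are emptied after a failure, and the use of a doubly logarithmic potential. The lower bound
in~(1) is their adversary, continued to the end of the game. The new ingredients are a
deterministic strategy that matches this adversary, a size reduction that costs essentially
one query per set, a lower bound expressing the birthday effect (Lemma~\ref{lem:birthday}),
and a potential analysis in which a query is worth at most one unit
(Lemma~\ref{lem:drift}).

\section{Preliminaries}\label{sec:prelim}

The indices of a bit string are called \emph{coordinates}, and the indices of the hidden order
are called \emph{positions}. So $\pi(j)$ is the coordinate at position $j$. For
$F\subseteq[n]$, the string $x\oplus F$ is $x$ with the coordinates in $F$ flipped. We write
$y^+=\max\{y,0\}$. All constants in $O(\cdot)$ are absolute.

A deterministic strategy is a decision tree, and its cost is the largest number of queries it
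needs until only one secret is consistent with the answers. A randomized strategy is a
distribution over such trees, and its cost is the largest expected number of queries on any
secret. A strategy that knows the secret can query $z$ next. A strategy that has queried $z$
can read off $\pi$ from the scores of the strings $z\oplus\{i\}$. Hence the query complexity
differs by at most $n$ from the black-box complexity, which counts the queries until $z$ is
asked. We prove our upper bounds for the former and our lower bounds for the latter.

A \emph{literal} is a pair $(i,v)$ of a coordinate and a bit. A string $x$ \emph{satisfies} it
if $x_i=v$ and \emph{violates} it otherwise. Its \emph{negation} is $(i,1-v)$. The secret
corresponds to the sequence of literals $\lambda_j=(\pi(j),z_{\pi(j)})$, and $f(x)$ is the
length of the longest prefix of this sequence that $x$ satisfies. For a random secret, $\F_s$
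denotes the $\sigma$-field generated by $\lambda_1,\dots,\lambda_s$. These literals determine
the function $\min\{f,s\}$.

An \emph{$s$-state} consists of a string $x$ with $f(x)\ge s$ and pairwise disjoint
\emph{candidate sets} $V_1,\dots,V_s\subseteq[n]$ with $\pi(j)\in V_j$. We always write
$U=[n]\setminus(V_1\cup\dots\cup V_s)$. Any string forms a $0$-state. In an $n$-state we have
$x=z$ and all sets are singletons, so the secret is known.

\begin{lemma}\label{lem:basic}
Consider an $s$-state.
\begin{enumerate}
\item[(a)] Let $F_j\subseteq V_j$ for $j\in[s]$, and let $y=x\oplus\bigcup_jF_j$. If
$\pi(j)\in F_j$ for some $j$, then $f(y)=j-1$ for the least such $j$. Otherwise $f(y)\ge s$.
\item[(b)] Let $s<n$. Then $\pi(s+1)\in U$ if and only if exactly one of $f(x)$ and
$f(x\oplus U)$ exceeds $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By disjointness, $y$ differs from $x$ in coordinate $\pi(j)$, $j\le s$, exactly if
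$\pi(j)\in F_j$. This gives (a). Both strings in (b) satisfy $\lambda_1,\dots,\lambda_s$, and
exactly one of them satisfies $\lambda_{s+1}$ if and only if they differ in coordinate
$\pi(s+1)$.
\end{proof}

We call the query in (a) a \emph{probe}. If its score is $j-1<s$, it \emph{hits} $j$. We may
then replace $V_j$ by $F_j$, and $V_i$ by $V_i\setminus F_i$ for $i<j$. If there is no hit, we
may replace every $V_i$ by $V_i\setminus F_i$. The query $x\oplus U$ in (b) is called the
\emph{test}. It \emph{succeeds} if $\pi(s+1)\in U$ and \emph{fails} otherwise.

We use two standard inequalities. By Ville's inequality, a nonnegative supermartingale that
starts at $1$ ever reaches $1/\rho$ with probability at most $\rho$. By Azuma's inequality, a
sum of $m$ martingale differences, each at most $H$ in absolute value, is at most $-y$ with
probability at most $\exp(-y^2/(2mH^2))$.

\section{Deterministic Complexity}\label{sec:det}

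\begin{theorem}\label{thm:det}
The deterministic query complexity of \HP{} is $\frac12n\log n\pm O(n)$.
\end{theorem}

For the upper bound we have to learn two bits per query. Call a candidate set \emph{live} if
it has at least two elements. A probe on four live sets has five outcomes, which is more than
enough. If we cannot create further sets because the test fails, then $\pi(s+1)$ lies in the
union of the live sets, and shrinking them also gives information about $\pi(s+1)$. The next
lemma combines the two effects.

\begin{lemma}\label{lem:probe}
There is a constant $M_0\ge2$ with the following property. Suppose that a state has $K\ge2$
live sets, of sizes $m_1,\dots,m_K\ge M_0$. Then there is a probe such that, for every answer,
each set keeps at least one sixth of its elements and
$Q=(m_1\cdots m_K)(m_1+\dots+m_K)$ is multiplied by at most $0.245$.
\end{lemma}

\begin{proof}
Number the live sets by increasing position. We flip a fraction $p_i$ of the $i$th set. At
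first we ignore rounding, and we show that $Q$ is multiplied by at most $0.24$.

If $K\ge4$, take $(p_1,\dots,p_4)=(\frac15,\frac14,\frac13,\frac12)$ and all other $p_i=0$.
Each of the five outcomes multiplies the product of the sizes by $\frac15$.

If $K=3$, take $(p_1,p_2,p_3)=(\frac29,\frac27,\frac12)$. The four outcomes multiply the
product by $\frac29$, $\frac29$, $\frac5{18}$, and $\frac5{18}$. The last two also multiply
the sum by at most $\frac79$, and $\frac5{18}\cdot\frac79<0.24$.

If $K=2$, let $\alpha=m_1/(m_1+m_2)$ and take $(p_1,p_2)=(p,\frac12)$. Depending on whether
the first set is hit or not, $Q$ is multiplied by
\[
p\,(\alpha p+1-\alpha)\qquad\text{or}\qquad
\frac{1-p}2\Bigl(\alpha(1-p)+\frac{1-\alpha}2\Bigr).
\]
For $\alpha\le\frac12$ choose $p=0.24$. The two factors are then at most $0.24$ and
$0.38\cdot0.63<0.24$. For $\alpha>\frac12$ choose $p=\frac13$. Both factors are then at most
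$\frac29$.

In all cases each set keeps at least one fifth of its elements. Rounding changes at most four
of the new sizes, each by a factor $1\pm O(1/M_0)$. The lemma follows for large $M_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We begin with the \emph{upper bound}. Let $\eps=1/200$ and $M=\max\{6^{200}M_0,2^{1600}\}$.
Besides an $s$-state, the strategy keeps a set $W$ that contains $\pi(s+1)$. Initially $s=0$
and $W=[n]$. For each new value $s<n$, it queries $x$ and then asks the test. After every test
it proceeds as follows.

If the test succeeds, it sets $V_{s+1}=W\cap U$, replaces $x$ by the one of $x$ and
$x\oplus U$ whose score exceeds $s$, increases $s$ by one, and resets $W$ to $[n]$.

If the test fails, then $\pi(s+1)$ lies in a live set. The strategy replaces $W$ by the union
of the live sets and plays a \emph{round} of one of three types.
\begin{enumerate}
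\item[(A)] \emph{Some live set has size at most $M$.} Probe a single element of this set,
which makes the set smaller. Then ask the test.
\item[(B)] \emph{There are at least two live sets, and all are larger than $M$.} Apply
Lemma~\ref{lem:probe} $200$ times, as the choice of $M$ permits. Then ask the test.
\item[(C)] \emph{There is just one live set $V_j$, and its size $m$ exceeds $M$.} Let
$t=\lfloor\frac\eps2\log m\rfloor\ge4$. Partition $V_j$ into parts $P_1,\dots,P_t$ with
\begin{equation}\label{eq:parts}
|P_r|\le\Bigl\lceil\frac{2^{-r}m}{1-2^{-t}}\Bigr\rceil\le(1+2^{2-t})\,2^{-r}m .
\end{equation}
(The ceilings sum to at least $m$, and the second inequality uses $m\ge4^t$.) For
$r=1,2,\dots$ query $x\oplus(U\cup(V_j\setminus P_r))$, until the score is at least $s$. This
happens exactly when $\pi(j)\in P_r$. Replace $V_j$ by this part. The last query is the test
of the new state, so no further query is needed.
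\end{enumerate}

To count the queries, let $\nu$ be the second largest entry of the list
$|V_1|,\dots,|V_s|,1,1$, and put
\[
\Psi=\sum_{j\le s}\log|V_j|+\log|W|+(n-s-1)\log n-\eps\log\nu .
\]
Initially $\Psi=n\log n$, and at the end $\Psi=0$. No operation increases $\Psi$. Indeed,
shrinking a candidate set by some factor reduces $\nu$ by at most that factor. A failed test
can only shrink $W$. A successful test creates a set $V_{s+1}\subseteq W$ and does not
decrease $\nu$. We compare the cost of each round with the decrease $\Delta\ge0$ of $\Psi$
that it causes, including the update after its test.

There are at most $Mn$ rounds of type (A), and each has two queries. A round of type (B) has
$201$ queries. At most $n$ of them end with a successful test. In the others, $W$ is the union
of the live sets both before and after the round, so Lemma~\ref{lem:probe} gives
\[
\Delta\ge200\bigl(\log(1/0.245)-\eps\log6\bigr)>402 .
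\]
These rounds thus cost at most $\Delta/2$.

Consider a round of type (C) with $r$ queries, and let $m'=|P_r|$. By~\eqref{eq:parts} we have
$m'\le\frac58m$ and $r\le\log(m/m')+2^{3-t}$. If the test fails, both $V_j$ and $W$ shrink
from size $m$ to size $m'$, so that
\[
r\le\Delta/2+2^{3-t}\le\Delta/2+16\,m^{-\eps/2}.
\]
For fixed $j$ the size $m$ decreases geometrically from round to round, so the terms
$16m^{-\eps/2}$ add up to $O(1)$ per position. If the test succeeds, the new candidate set has
size $m-m'\ge m'/2$, and $\nu$ changes from $1$ to at least $m'/2$. Hence
\[
\Delta\ge\log(m/m')+\eps\log(m'/2)\ge\eps\log m-1\ge2r-1 .
\]
This case occurs at most $n$ times. Since only $2n$ queries are asked outside of rounds, the
total is at most $\frac12n\log n+O(n)$.

For the \emph{lower bound} we use the adversary of~\cite{AADDLM}, and include the argument for
completeness. Suppose that the adversary has fixed $\lambda_1,\dots,\lambda_s$, that these
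literals explain all earlier answers, and that $N=n-s\ge2$. Let $V$ be the set of the $N$
unused coordinates. A query that violates a fixed literal is answered truthfully. The first
other query $y$ gets the score $s+1$. For each later query that satisfies the fixed literals,
let $I$ be the set of coordinates in which it agrees with $y$. If $|V\cap I|\ge|V|/2$, the
adversary answers $s+1$ and replaces $V$ by $V\cap I$. Otherwise it answers $s$ and replaces
$V$ by $V\setminus I$.

After $\lfloor\log N\rfloor$ such queries, counting $y$, the set $V$ still contains two
coordinates $i\ne i'$. The adversary now fixes $\lambda_{s+1}=(i,y_i)$ and
$\lambda_{s+2}=(i',1-y_{i'})$. This explains all answers, and it continues with $s+2$ in
place of $s$. No answer equals $n$. The number of queries before $z$ is asked is therefore at
least
\[
\sum_{0\le i\le n/2-1}\lfloor\log(n-2i)\rfloor\ \ge\ \tfrac12\log n!-\tfrac n2
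\ =\ \tfrac12n\log n-O(n).\qedhere
\]
\end{proof}

\section{The Randomized Strategy}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is a randomized strategy that always identifies the secret and that, on every secret,
asks at most $nL(n)+O(n)$ queries, both in expectation and with probability at least
$1-e^{-\sqrt n}$.
\end{theorem}

By passing all queries through one uniformly random symmetry of the hypercube, we may assume
that $(z,\pi)$ is uniformly distributed. The rest of the strategy is deterministic.

\subsection{A High Level View}

Every candidate set climbs through about $L(n)$ levels and pays one query per level. All other
costs on level $i$ will amount to $O(2^{-i})$ per position. Define
\[
\beta_1=8,\qquad r_i=\lfloor\beta_i/2\rfloor-i,\qquad\beta_{i+1}=\beta_i+r_i,\qquad
R_i=2^{r_i},\qquad K_i=2^{\lceil\beta_i/2\rceil}.
\]
Since $\beta_{i+1}\ge\frac32\beta_i-i-\frac12$, induction gives
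\begin{equation}\label{eq:beta}
\beta_i\ge(3/2)^{i-1}+2i+5,\qquad r_i\ge2,\qquad R_i\le2^{-i}\,2^{\beta_i/2}.
\end{equation}
In particular, $K_i$ divides $K_{i+1}$.

The strategy works in \emph{epochs}. An epoch starts from an $s_0$-state in which all sets are
singletons. Let $N=n-s_0$. If $N=1$, one more query ends the game. Otherwise the epoch
determines the next $\lceil N/2\rceil$ positions. Let $\ell$ be the least index with
$2^{\beta_\ell}\ge N$. By~\eqref{eq:beta}, $\ell\le L(n)+2$. Each set created in the epoch is
on one of the \emph{levels} $1,\dots,\ell$, and a set on level $i$ has size at most
$\lceil N2^{-\beta_i}\rceil$. The sets on level $\ell$ are thus singletons. For $i<\ell$, the
procedure $\Sweep(i)$ of Section~\ref{sec:sweep} moves all sets from level $i$ to level $i+1$.

The epoch consists of the \emph{stages} $s=s_0,\dots,s_0+\lceil N/2\rceil-1$. Stage $s$ turns
an $s$-state into an $(s+1)$-state as follows.
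\begin{enumerate}
\item Query $x$, ask the test, and set $i=1$.
\item As long as the last test has failed, call $\Sweep(i)$, increase $i$ by one, and ask the
test again.
\item Set $V_{s+1}=U$, and replace $x$ by the one of $x$ and $x\oplus U$ whose score exceeds
$s$. Halve $V_{s+1}$ with eight probes, to size at most $\lceil N/2^8\rceil$, and put it on
level $1$.
\item For $i=1,\dots,\ell-1$ in this order, call $\Sweep(i)$ if $K_i$ divides $s+1-s_0$ or if
this is the last stage of the epoch.
\end{enumerate}
The calls $\Sweep(1),\dots,\Sweep(i)$ leave the levels $1,\dots,i$ empty. This has three
consequences. First, Step~2 stops at the latest after $\Sweep(\ell-1)$, because the test
succeeds when all sets are singletons. Second, all sets are singletons at the end of the
epoch. Third, Step~4 empties the levels $1,\dots,i$ every $K_i$ stages, so that
\begin{equation}\label{eq:capacity}
\text{at the start of a stage, the levels $1,\dots,i$ together hold fewer than $K_i$ sets}
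\qquad(i<\ell).
\end{equation}

\subsection{Size Reduction}\label{sec:sweep}

\begin{lemma}\label{lem:sweep}
Let $K$ sets of a state and an integer $R\ge1$ be given. With at most $K+R$ probes, each of
these sets $V_j$ can be reduced to size at most $\lceil|V_j|/R\rceil$.
\end{lemma}

\begin{proof}
Split each of the sets into $R$ parts of at most the desired size, and call the sets
\emph{open}. For $r=1,\dots,R$, do the following. Probe the $r$th parts of all open sets. If
a set is hit, replace it by its $r$th part, close it, and repeat the probe with the sets that
remain open. If there is no hit, go on to the next $r$.

Every $V_j$ is closed in the iteration whose part contains $\pi(j)$. Each probe either closes
a set or ends an iteration.
\end{proof}

The procedure $\Sweep(i)$ applies Lemma~\ref{lem:sweep} with $R=R_i$ to the sets on level $i$.
Their new sizes are at most
$\lceil\lceil N2^{-\beta_i}\rceil/R_i\rceil=\lceil N2^{-\beta_{i+1}}\rceil$, as required.

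\subsection{Proof of Theorem~\ref{thm:upper}}

Steps 1 and 3 take ten queries per stage. In a call of $\Sweep(i)$ we charge one query to each
set that is moved. These charges add up to at most $n(L(n)+1)$. The remaining queries of the
call, together with the test that follows it in Step~2, form its \emph{overhead}. The overhead
is at most $R_i+1\le2R_i$.

For $i<\ell$ we have $K_i\le2^{\beta_i}<N$. So Step~4 calls $\Sweep(i)$ at most
$N/K_i+1\le2N/K_i$ times in an epoch. As $R_i/K_i\le2^{-i}$, the overhead of all these calls is
at most $4N$ per epoch, and $O(n)$ in total.

It remains to bound $\sum_sX_s$, where $X_s$ is the overhead in Step~2 of stage $s$.
Lemma~\ref{lem:fail} below shows that its expectation is at most $16n$. Since $e^y\le1+2y$ on
$[0,1]$, the lemma also gives $\E[\exp(X_s/(2\sqrt n))\mid\F_s]\le\exp(16/\sqrt n)$. By
successive conditioning and Markov's inequality,
\[
\Pr\Bigl[\sum_sX_s\ge34n\Bigr]\le e^{16\sqrt n-17\sqrt n}=e^{-\sqrt n}.
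\]
This proves the theorem.\qed

\subsection{Failures}

\begin{lemma}\label{lem:fail}
The variable $X_s$ is $\F_{s+1}$-measurable. It satisfies $X_s\le2\sqrt n$ and
$\E[X_s\mid\F_s]\le16$.
\end{lemma}

\begin{proof}
All decisions up to the end of stage $s$ depend on $f$ only through $\min\{f,s+1\}$. So $X_s$
is $\F_{s+1}$-measurable, and the state at the start of stage $s$ is $\F_s$-measurable.
By~\eqref{eq:beta}, $X_s\le\sum_{i<\ell}2R_i\le2\sqrt N$.

Condition on $\F_s$. Then $\pi(s+1)$ is uniform among $n-s\ge N/2$ coordinates. A sweep in
Step~2 depends only on $\min\{f,s\}$. Hence the state that the calls
$\Sweep(1),\dots,\Sweep(i-1)$ would produce is fixed, whether or not these calls are made.
Step~2 calls $\Sweep(i)$ only if $\pi(s+1)$ lies in a set of this state. Such a set is not a
singleton, so it is on a level $l$ with $i\le l<\ell$. By~\eqref{eq:capacity} there are fewer
than $K_l$ sets $V_j$ on level $l$, and each contains at most $N2^{-\beta_l}$ coordinates other
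than $\pi(j)$. The probability of the call is therefore at most
\[
\frac2N\sum_{l\ge i}K_lN2^{-\beta_l}\le4\sum_{l\ge i}2^{-\beta_l/2}\le8\cdot2^{-\beta_i/2},
\]
where we used $\beta_{l+1}\ge\beta_l+2$. Thus
$\E[X_s\mid\F_s]\le\sum_i16R_i2^{-\beta_i/2}\le16$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $c$ such that the following holds for all large $n$. On a uniformly random
secret, any strategy asks $z$ among its first $nL(n)-cn$ queries with probability at most
$e^{-\sqrt n}$. In particular, the randomized query complexity of \HP{} is at least
$nL(n)-O(n)$.
\end{theorem}

The theorem also covers strategies that merely output a guess for $z$, since the guess can be
asked as one more query. We shall cut the positions into blocks of length about $n^{1/4}$.
Within a block the literals are nearly independent, so most of the work concerns the following
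game.

\paragraph{The Block Game.}
Let $b\ge4$ and $N\ge1$, and let $\mu$ be the uniform distribution on the $2N$ literals over
$N$ coordinates. The secret consists of \emph{independent} literals
$\lambda_1,\dots,\lambda_b$ with distribution $\mu$. The score of $x\in\{0,1\}^N$ is the
largest $s\le b$ such that $x$ satisfies $\lambda_1,\dots,\lambda_s$. Fix a deterministic
strategy that asks exactly $H=\lceil bL(b)\rceil$ queries, whatever answers it receives. Let
$\tau_s$ be the index of the first query with score at least $s$, or $\infty$ if there is
none. Put $T=\min\{\tau_b,H\}$.

\begin{proposition}\label{prop:block}
In the block game, $\E[T]\ge bL(b)-O(b)$.
\end{proposition}

\paragraph{Candidate Sets.}
A query \emph{reaches} position $j\in[b]$ if its score is at least $j-1$. It then \emph{hits}
$j$ if the score equals $j-1$, and \emph{passes} $j$ otherwise. \emph{Time} $t\in[0..H]$ is
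the moment after the $t$th answer. Let $C_j(t)$ be the set of literals that are violated by
all queries that have hit $j$, and satisfied by all queries that have passed $j$, up to time
$t$. Let $d_j(t)=\mu(C_j(t))>0$, and let $k_j(t)$ be the number of hits of $j$ up to time $t$.
The times $t$ with $k_j(t)=k$ form \emph{phase $k$ of $j$}.

\begin{lemma}\label{lem:cand}
Condition on the history up to a time $t$.
\begin{enumerate}
\item[(i)] The literals $\lambda_j$ are independent, and $\lambda_j$ is uniform in $C_j(t)$.
\item[(ii)] The sets $C_j(t)$ with $k_j(t)\ge1$ are pairwise disjoint.
\item[(iii)] Let $h$ be the last time of the current phase of $j$. Then
$\Pr[d_j(h)\le\rho\,d_j(t)]\le\rho$ for all $\rho>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The secrets that are consistent with the history form the product set
$C_1(t)\times\dots\times C_b(t)$. This proves (i). A query that has hit $j$ violates all of
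$C_j(t)$ and satisfies all of $C_i(t)$ for $i<j$. This proves (ii).

For (iii), consider the process that equals $d_j(t)/d_j(t')$ at the times $t'\in[t,h]$ and
zero afterwards. A query that does not reach $j$ leaves it unchanged. Suppose that a query
reaches $j$ and violates a fraction $p$ of the current set $C_j$. By (i), it multiplies the
process by $0$ with probability $p$ and by $1/(1-p)$ with probability $1-p$. So the process is
a nonnegative supermartingale, and Ville's inequality applies.
\end{proof}

\subsection{The Potential Function}

The function $\theta(d)=\sqrt d\,/(1+\ln(1/d))^2$ is increasing on $(0,1]$, and $\theta(1)=1$.
Define
\[
w_j(t)=2^{-k_j(t)}\,\theta(d_j(t)),\qquad B_j=\sum_{s=j}^{b-1}w_j(\tau_s).
\]
Here and below, terms with $\tau_s=\infty$ are omitted. The weight $w_j$ starts at $1$ and
never increases. With a sufficiently large absolute constant $A$, put
\[
u_j(t)=A+\ln\frac{1+B_j}{w_j(t)},\qquad\psi(u)=\log_{3/2}(u+\sqrt u),\qquad
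\Phi(t)=\sum_{j=1}^b\psi(u_j(t)).
\]
The function $\psi$ is increasing and concave, and $\psi'(u)\le2.5/u$. The term $\sqrt u$
creates a little slack, which will absorb all lower order effects. Note that $B_j$, and hence
$\Phi(t)$, depends on the whole run. This causes no difficulty, because we shall bound the
increments of $\Phi$ for each run separately.

Let $1\le t<\tau_b$, and let $s^*$ be the largest score up to time $t$. The positions reached
so far are $1,\dots,s^*+1$. The \emph{age} of such a position $j$ is $a=s^*+2-j\ge1$. We have
$\tau_s\le t$ for the $a-1$ values $s=j,\dots,s^*$, so $1+B_j\ge a\,w_j(t)$. In other words,
\begin{equation}\label{eq:age}
u_j(t)\ge v_a:=A+\ln a .
\end{equation}
If $\tau_b\le H$, the same argument gives
\begin{equation}\label{eq:end}
u_j(\tau_b)\ge A+\ln(b-j+1).
\end{equation}

The proposition rests on two lemmas. The first one contains the birthday effect. Roughly, it
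says that a position of age $a$ typically has density at most about $a^{-2}$.

\begin{lemma}\label{lem:start}
$\E\bigl[\sum_j\ln(1+B_j)\bigr]=O(b)$.
\end{lemma}

The second one says that, up to a small error, a query adds at most $1$ to the potential.

\begin{lemma}\label{lem:drift}
There is a random variable $Z>0$ with $\E[Z]\le1$ such that every run satisfies
$\Phi(T)-\Phi(0)\le T+b+\ln Z$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Suppose that $\tau_b\le H$. By~\eqref{eq:end},
\[
\Phi(T)\ge\sum_{a=1}^b\log_{3/2}(A+\ln a)\ge bL(b)-O(b),
\]
because all terms are positive and those with $a\ge\sqrt b$ are at least $L(b)-O(1)$. Since
$\psi'\le1$ on $[A,\infty)$, we have $\Phi(0)\le b\,\psi(A)+\sum_j\ln(1+B_j)$. With
Lemma~\ref{lem:drift} and $\ln Z\le Z$ we obtain
\[
T\ge bL(b)-O(b)-\sum_j\ln(1+B_j)-Z .
\]
If $\tau_b>H$, then $T=H\ge bL(b)$, and this inequality holds as well. Now take expectations
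and use Lemma~\ref{lem:start}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:start}}

Let $1\le s<b$. We say that a phase \emph{ends in stage $s$} if it is nonempty and its last
time $h$ satisfies $\tau_s\le h<\tau_{s+1}$. Each phase ends in at most one stage.

The \emph{capped run} for $s$ is the run of the strategy in which every score is replaced by
its minimum with $s$. It is a run of the block game with secret $\lambda_1,\dots,\lambda_s$
and $H$ queries. So it is independent of $\lambda_{s+1}$, and Lemma~\ref{lem:cand} applies to
it. The time $\tau_s$ is the same in the capped and in the real run, and so are $C_j(\tau_s)$
and $k_j(\tau_s)$ for $j\le s$.

The next lemma shows that the number of phases ending in a stage is \emph{quadratic} in the
number of large candidate sets.

\begin{lemma}\label{lem:birthday}
Condition on a history of the capped run for $s$ up to the time $\tau_s\le H$. Let
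$J\subseteq[s]$, $k\ge0$, and $\delta>0$ be such that the sets $C_j(\tau_s)$, $j\in J$, are
pairwise disjoint, and such that $k_j(\tau_s)=k$ and $d_j(\tau_s)\ge\delta$ for all $j\in J$.
Then the expected number of $j\in J$ whose phase $k$ ends in stage $s$ of the real run is at
least $\delta|J|^2/16$.
\end{lemma}

\begin{proof}
For $j\in J$, let $h_j\ge\tau_s$ be the last time of phase $k$ of $j$ in the capped run. Let
$C'_j\subseteq C_j(\tau_s)$ be the candidate set of $j$ in the capped run at that time. Call
$j$ \emph{good} if $\mu(C'_j)\ge\delta/2$, and let $G$ be the number of good $j$. By
Lemma~\ref{lem:cand}(iii), each $j$ is good with probability at least $1/2$. Hence
$\E[G^2]\ge|J|^2/4$.

Now fix $\lambda_1,\dots,\lambda_s$, and with them the entire capped run. Let $S(t)$ be the set
of literals that are violated by all queries of the capped run that receive the answer $s$ up
to time $t$. If $\lambda_{s+1}\in S(t)$, then by induction the real and the capped run agree up
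to time $t$. In this case $\tau_{s+1}>t$, and the next query, if there is one, is the same in
both runs. Either $h_j=H$, or query $h_j+1$ of the capped run hits $j$. Therefore, if
$\lambda_{s+1}\in S(h_j)$, then phase $k$ of $j$ ends in stage $s$ of the real run. This event
has probability $\mu(S(h_j))$.

A query with the answer $s$ passes all positions $i\le s$. If it is asked up to time $h_i$, it
thus satisfies all literals in $C'_i$. Consequently, the negations of these literals lie in
$S(h_i)$, and so in $S(h_j)$ whenever $h_j\le h_i$. The sets $C'_i$ are disjoint, and negation
preserves $\mu$. It follows that
\[
\sum_{j\in J}\mu(S(h_j))\ \ge\ \frac\delta2\,
\bigl|\{(i,j)\mid i,j\text{ good and }h_j\le h_i\}\bigr|\ \ge\ \frac{\delta G^2}4 .
\]
Taking the expectation over $\lambda_1,\dots,\lambda_s$ proves the lemma.
\end{proof}

Write $B_j=B_j^0+B_j^+$, where $B_j^0$ collects the terms with $k_j(\tau_s)=0$.

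\paragraph{Positions That Have Been Hit.}
For integers $k,i\ge1$, let $J_s(k,i)$ be the set of all $j\le s$ with $k_j(\tau_s)=k$ and
$d_j(\tau_s)\ge e^{-i}$. Let it be empty if $\tau_s=\infty$. By Lemma~\ref{lem:cand}(ii), we
can apply Lemma~\ref{lem:birthday} to this set. There are at most $b$ phases with the number
$k$, so summing over $s$ gives
\[
\sum_{s=1}^{b-1}\E\bigl[|J_s(k,i)|^2\bigr]\le16\,e^ib .
\]
By the Cauchy--Schwarz inequality, $\sum_s\E[|J_s(k,i)|]\le4e^{i/2}b$. Every density $d$ lies
in an interval $(e^{-i},e^{1-i}]$ with $i\ge1$, and then $\theta(d)\le e^{(1-i)/2}/i^2$. Hence
\[
\E\Bigl[\sum_jB_j^+\Bigr]\le\sum_{k\ge1}\sum_{i\ge1}2^{-k}\,\frac{e^{(1-i)/2}}{i^2}\cdot
4e^{i/2}b=O(b).
\]

\paragraph{Positions That Have Not Been Hit.}
Their candidate sets need not be disjoint, so we treat them one at a time. Let $D_j$ be the
sum of $d_j(\tau_s)$ over all $s$ with $j\le s<b$ and $k_j(\tau_s)=0$. Apply
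Lemma~\ref{lem:birthday} with $J=\{j\}$, $k=0$, and $\delta=d_j(\tau_s)$, and sum over $s$.
This gives $\E[D_j]\le16$.

Let $\rho_j$ be the value of $d_j$ at the last time of phase $0$. By
Lemma~\ref{lem:cand}(iii) with $t=0$, we have $\E[\ln(1/\rho_j)]\le1$. Each term of $B_j^0$ is
at most $1\le d_j(\tau_s)/\rho_j$, so $B_j^0\le D_j/\rho_j$. Altogether,
\[
\ln(1+B_j)\le\ln\frac{1+D_j+B_j^+}{\rho_j}\le\ln\frac1{\rho_j}+D_j+B_j^+ .
\]
Summing over $j$ and taking expectations proves Lemma~\ref{lem:start}.\qed

\subsection{Proof of Lemma~\ref{lem:drift}}

A hit at age $a$ typically shrinks the candidate set by a factor of at most about $a$. This
adds about $\frac12\ln a$ to $u_j$, and so by~\eqref{eq:age} it multiplies $u_j$ by at most
about $3/2$. We record all larger gains in a supermartingale of likelihood ratio type.

\paragraph{One Position.}
Consider query $t\le T$ and a position $j$ that it reaches. The other positions do not change.
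Let $p$ be the fraction of $C_j(t-1)$ that the query violates, and let
$g=\ln(d_j(t-1)/d_j(t))$. Thus $g=\ln(1/p)$ for a hit and $g=\ln(1/(1-p))$ for a pass. Put
$\gamma(g)=g/2+2\ln(1+g)$, and note that $0\le\gamma'\le2.5$. By the definition of $w_j$, a
pass increases $u_j$ by at most $\gamma(g)$, and a hit increases it by at most
$\gamma(g)+\ln2$. Let $\Delta_j=\psi(u_j(t))-\psi(u_j(t-1))$.

If no earlier query has reached $j$, then $C_j(t-1)$ contains all literals and $p=1/2$. Then
$u_j$ grows by at most $3$, and $\Delta_j\le1$. Over the whole run, these steps contribute at
most $b$.

Otherwise we call $j$ \emph{old}. Let $a$ be its age at time $t-1$, and put
\[
v=v_a,\qquad\eta=\eta_a=7/v_a,\qquad q=q_a=e^{-v_a}/v_a .
\]
By~\eqref{eq:age}, $u_j(t-1)\ge v$. For a pass we therefore get
\begin{equation}\label{eq:pass}
\Delta_j\le\frac{2.5}v\cdot2.5\,g\le\eta g .
\end{equation}
For a hit, let $g_0=\ln(1/q)=v+\ln v$. Since $v\ge A$ is large, $u_j$ grows by at most
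\[
\ln2+\gamma(g_0)+2.5\,(g-g_0)^+\le v/2+3\ln v+2.5\,(g-g_0)^+ .
\]
Moreover, for large $v$,
\[
\psi\Bigl(\frac{3v}2+3\ln v\Bigr)-\psi(v)
=1-\frac{1-\sqrt{2/3}}{\ln(3/2)}\cdot\frac1{\sqrt v}+O\Bigl(\frac{\ln v}v\Bigr)
\le1-\frac1{3\sqrt v},
\]
as the constant in the middle expression is $0.45\ldots$. By the concavity of $\psi$, a hit
thus satisfies
\begin{equation}\label{eq:hit}
\Delta_j\le1-\frac1{3\sqrt v}+\eta\,(g-g_0)^+ .
\end{equation}

\paragraph{The Supermartingale.}
For each query $t\le T$ and each old position $j$ that it reaches, define
\[
\xi_{t,j}=\begin{cases}
e^{-\eta q}\,(1-p)^{-\eta}&\text{for a pass,}\\
e^{-\eta q}\,(1-\eta)\max\{1,q/p\}^\eta&\text{for a hit.}
\end{cases}
\]
Let $Z$ be the product of all these factors. Reveal every answer one position at a time, that
is, first whether the query passes position $1$, then whether it passes position $2$, and so
on. The event $t\le T$, the set of old positions, and the numbers $p,\eta,q$ are determined by
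the history up to time $t-1$. Given this history and given that the query reaches $j$, a hit
has probability $p$ by Lemma~\ref{lem:cand}(i). We may assume $\eta\le1/2$. The weighted
AM--GM inequality gives $(1-p)^{1-\eta}\le1-(1-\eta)p$ and $p^{1-\eta}q^\eta\le p+\eta q$. So
the conditional expectation of $\xi_{t,j}$ is
\[
e^{-\eta q}\Bigl((1-p)^{1-\eta}+(1-\eta)\max\{p,\,p^{1-\eta}q^\eta\}\Bigr)
\le e^{-\eta q}(1+\eta q)\le1 .
\]
The partial products therefore form a supermartingale with at most $bH$ steps, and
$\E[Z]\le1$.

\paragraph{One Query.}
Since $-\ln(1-\eta)\le2\eta$, the bounds~\eqref{eq:pass} and~\eqref{eq:hit} imply
\[
\Delta_j\le\ln\xi_{t,j}+\eta_aq_a+
\begin{cases}
0&\text{for a pass,}\\[2pt]
1-\dfrac1{3\sqrt{v_a}}+\dfrac{14}{v_a}&\text{for a hit.}
\end{cases}
\]
Comparison with an integral shows that, for large $A$,
\[
\sum_{a'\ge a}\eta_{a'}q_{a'}=7e^{-A}\sum_{a'\ge a}\frac1{a'(A+\ln a')^2}
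\le7e^{-A}\Bigl(\frac1{v_a^2}+\frac1{v_a}\Bigr)\le\frac1{v_a}.
\]
If query $t$ hits an old position of age $a$, then the positions it reaches have distinct ages
that are at least $a$. Summing over them gives
\[
\sum_j(\Delta_j-\ln\xi_{t,j})\le1-\frac1{3\sqrt{v_a}}+\frac{15}{v_a}\le1,
\]
provided that $A\ge45^2$. If it hits no old position, the same sum over the old positions is
at most $1/v_1\le1$. We add these bounds over $t\le T$ and include the contribution $b$ of the
positions that were not old. This proves Lemma~\ref{lem:drift}.\qed

\subsection{Concluding the Proof of Theorem~\ref{thm:lower}}

We return to \HP{} with a uniformly random secret $\lambda_1,\dots,\lambda_n$. By fixing the
random bits, we may assume that the strategy is deterministic. We extend it so that it has a
next query after every sequence of answers. Let $\sigma_s$ be the index of the first query
with score at least $s$, or $\infty$ if there is none. In particular, $\sigma_0=1$. The index
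$\sigma_s$, the query with this index, and the history before it are $\F_s$-measurable.

Let $b=\lfloor n^{1/4}\rfloor$, $H=\lceil bL(b)\rceil$, and $m=\lfloor(n-b^3)/b\rfloor$. For
$0\le i<m$, put
\[
Y_i=\min\{\sigma_{(i+1)b}-\sigma_{ib}+1,\,H\},
\]
with $Y_i=H$ if $\sigma_{ib}=\infty$. This variable is $\F_{(i+1)b}$-measurable. We claim that
\begin{equation}\label{eq:blocks}
\E[Y_i\mid\F_{ib}]\ge bL(b)-O(b).
\end{equation}
Condition on $\F_{ib}$, and assume $\sigma_{ib}<\infty$, as the claim is clear otherwise. We
build a strategy for the block game on the $N=n-ib\ge b^3$ unused coordinates. It simulates
the given strategy from query $\sigma_{ib}$ on, and it asks the restriction of each simulated
query $x$ to these coordinates. If $x$ violates one of $\lambda_1,\dots,\lambda_{ib}$, the
simulation continues with the score that these literals determine. Otherwise it continues with
$ib$ plus the score in the block game. On the secret
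$\lambda_{ib+1},\dots,\lambda_{ib+b}$, the simulation is faithful until the block score $b$
first occurs. So the time $T$ of this block strategy is at most $Y_i$.

The literals $\lambda_{ib+1},\dots,\lambda_{ib+b}$ are distributed like independent uniform
literals conditioned on having distinct coordinates. Independent literals fail this condition
with probability at most $b^2/N\le1/b$. As $0\le T\le H$, the conditioning lowers $\E[T]$ by
at most $H/b=O(b)$. Proposition~\ref{prop:block} now gives~\eqref{eq:blocks}.

Apply Azuma's inequality to the differences $Y_i-\E[Y_i\mid\F_{ib}]$. For large $n$, their sum
is greater than $-n$ except with probability at most
\[
\exp\Bigl(-\frac{n^2}{2mH^2}\Bigr)=\exp\Bigl(-\Omega\bigl(n^{3/4}/L(n)^2\bigr)\Bigr)
\le e^{-\sqrt n}.
\]
We have $n-2n^{3/4}\le mb\le n$ and $L(b)=L(n)-O(1)$. Outside the exceptional event,
\eqref{eq:blocks} therefore yields
\[
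\sigma_n\ge\sigma_{mb}\ge\sum_{i<m}Y_i-m\ge mb\,L(b)-O(n)=nL(n)-O(n).
\]
Since $\sigma_n$ is the first time at which $z$ is asked, this proves the first statement of
Theorem~\ref{thm:lower}. The second follows from
$\E[\sigma_n]\ge(1-e^{-\sqrt n})(nL(n)-cn)$.\qed

\end{document}
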